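# Stability of Magnitude: Guarantees and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude, also known as Solow–Polasky diversity, is used to evaluate datasets, embeddings, and generative models. It is nowhere continuous on general finite metric spaces, and whether it is stable on point clouds has remained unresolved. We settle this question for the Euclidean and Manhattan distances. In Euclidean space of any dimension, moving the points changes the logarithm of magnitude by at most their total displacement. No separation between the points is needed. On sets of at most $n$ points, the optimal Lipschitz constant of log-magnitude is $\Theta(n)$ for the Hausdorff distance and $\Theta(n^2)$ for the Gromov–Hausdorff distance. For Manhattan data, both constants are finite but equal $n^{(1+o(1))n}$. The Euclidean guarantees follow from one matrix inequality, which also bounds the influence of any label in Laplace kernel interpolation.

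## 1 Introduction

Many learning tasks require counting how many substantially different objects a collection contains. Magnitude provides such a count using only pairwise distances. It was introduced in ecology by Solow & Polasky (1994) and developed as a geometric invariant by Leinster (2013). Limbeck et al. (2024) use it to evaluate latent representations and detect mode collapse. Andreeva et al. (2025) use it for regularization and clustering, and Bunch et al. (2021) use the associated point weights to detect boundaries and outliers. Recent papers study how to compute it at scale (Huntsman et al., 2026) and how hard it is to optimize (Emmerich et al., 2026).

In these applications the coordinates are noisy, and many points are near-duplicates. A useful measurement should change little when the data change little. For magnitude, this is not automatic: it is defined by a linear system that becomes singular when two points merge, and on general finite metric spaces it is nowhere continuous (Katsumasa et al., 2025). Its continuity in normed spaces is among the open problems of Leinster & Meckes (2017). To our knowledge, no stability bound that holds uniformly over $n$-point sets was known even in the Euclidean plane.

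We consider finite point clouds and make no assumptions on their dimension, diameter, separation, or distribution.

First, we give examples showing why the usual perturbation arguments fail. Then, we define two stability constants and determine their growth for Euclidean and Manhattan data. The main result is that any two nonempty finite sets $X,Y\subset\mathbb R^d$ with the Euclidean distance satisfy

$$\log \mathrm{Mag}(X)-\log \mathrm{Mag}(Y)\le\sum_{x\in X}\mathrm{dist}(x,Y).$$

We also bound the point weights, the effect of perturbing the distance matrix, and the effect of replacing a whole cluster by one point. Finally, we discuss the inequality behind these results and apply it to kernel interpolation.

## 2 Magnitude as a Diversity Measure

Let $X=\{x_1,\dots,x_n\}$ be a nonempty set with pairwise distances $d_{ij}$. Its *similarity matrix* $Z$ has entries $Z_{ij}=e^{-d_{ij}}$. For the Euclidean and Manhattan distances, $Z$ is positive definite (Leinster, 2013). The *weighting* and the *magnitude* of $X$ are

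$$w=Z^{-1}\mathbf 1,\qquad \mathrm{Mag}(X)=\mathbf 1^\top w.$$

For instance, two points at distance $\delta$ have magnitude $2/(1+e^{-\delta})$, which grows from $1$ to $2$ as they move apart.

The magnitude of a list with repetitions is that of its underlying set. We give the extra copies weight zero, so $Zw=\mathbf 1$ still holds. The magnitude of a compact set is the supremum over its finite subsets (Meckes, 2013).

We use two standard identities. First, for every $u\in\mathbb R^n$,

$$2\,\mathbf 1^\top u-u^\top Zu=\mathrm{Mag}(X)-(u-w)^\top Z(u-w).\tag{1}$$

Thus, magnitude is the maximum of the left-hand side. In particular, adding points cannot decrease it, and it is at least $1$. Second, two lists $X,X'$ of equal length satisfy

$$\mathrm{Mag}(X)-\mathrm{Mag}(X')=w^\top(Z'-Z)w',\tag{2}$$

since $Zw=Z'w'=\mathbf 1$. For distinct points, it follows that the derivative of magnitude with respect to $d_{ij}=d_{ji}$ is $2w_iw_jZ_{ij}$.

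Our examples use the following consequence of (1). Let $Y\subset X$ have weighting $w^Y$, and define its *potential* by $h(x)=\sum_{y\in Y}w^Y_y e^{-d(x,y)}$. Let $\zeta\ne0$ be a vector indexed by $X$ whose entries sum to zero. Optimizing (1) over $u=w^Y+\tau\zeta$ gives

$$\mathrm{Mag}(X)\ge \mathrm{Mag}(Y)+\frac{\big(\sum_x\zeta_x h(x)\big)^2}{\zeta^\top Z\zeta}.\tag{3}$$

Below, $\delta_x$ denotes the coordinate vector indexed by the point $x$.

## 3 Obstacles to Stability

**Ill-conditioning.** If two points are at distance $\delta$, the smallest eigenvalue of $Z$ is at most $1-e^{-\delta}$. Perturbation bounds involving $\|Z^{-1}\|$ therefore become vacuous in the presence of near-duplicates.

**Negative weights.** Nonnegative weights are at most $1$, and for them (2) gives stability at once. However, Euclidean weights can be negative and arbitrarily large. Take the origin and the points $re_1,\dots,re_m$, where the $e_i$ are orthonormal. As $m\to\infty$, the weight of the origin tends to

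$$1-\frac{1-e^{-r}}{e^{-(\sqrt2-1)r}-e^{-r}},$$

and this expression tends to $-\infty$ as $r\to\infty$.

**Metrics of negative type.** For these metrics, $Z$ is positive definite at every scale, but this does not suffice. Willerton found a six-point space of negative type whose magnitude tends to $6/5$ as it shrinks to a point (Leinster, 2013, Example 2.2.8).

**Cosine distance.** On unit vectors, the dissimilarity $1-\langle x,y\rangle$ makes $Z$ a Gaussian kernel matrix, which is also positive definite. Let $Y=\{e_1,e_2\}$ and add $z=(\cos\varepsilon,\sin\varepsilon)$. For $\zeta=\delta_z-\delta_{e_1}$, we have

$$h(z)-h(e_1)=\frac{\varepsilon}{e+1}+O(\varepsilon^2),\qquad \zeta^\top Z\zeta=\varepsilon^2+O(\varepsilon^4).$$

By (3), an arbitrarily close copy of $e_1$ increases magnitude by at least $(e+1)^{-2}-o(1)$. An exact copy does not increase it at all.

## 4 Quantitative Approach to Stability

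The examples show that the answer depends on the distance. In this section, we formalize the question, state the answer, and compare it with earlier results.

### 4.1 Formal Definition of Stability

The *Hausdorff distance* $d_H(X,Y)$ is the smallest $\varepsilon$ such that every point of either set is within $\varepsilon$ of the other set. The *Gromov–Hausdorff distance* $d_{GH}(X,Y)$ also applies to sets in different spaces. It is the smallest $\varepsilon$ for which some relation covering both $X$ and $Y$ distorts pairwise distances by at most $2\varepsilon$.

**Definition 4.1.** For a given type of distance, $L_H(n)$ is the smallest constant such that

$$|\log \mathrm{Mag}(X)-\log \mathrm{Mag}(Y)|\le L_H(n)\,d_H(X,Y)$$

for all sets of at most $n$ points, in every dimension. The constant $L_{GH}(n)$ is defined in the same way using $d_{GH}$.

Since $d_{GH}\le d_H$, we have $L_H(n)\le L_{GH}(n)$.

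### 4.2 Stability for Common Distances

**Theorem 4.2.** *For the Euclidean distance, $L_H(n)=\Theta(n)$ and $L_{GH}(n)=\Theta(n^2)$. The first statement holds already in the plane. For the Manhattan distance, both constants are finite for every $n$ and equal $n^{(1+o(1))n}$.*

The Euclidean upper bounds are stated in Section 5. We prove the matching lower bounds in Appendix C and treat the Manhattan distance in Appendix D.

*Table 1: Stability of log-magnitude on sets of at most $n$ points. The last two rows follow from Section 3.*

| Distance | Continuity | $L_H(n)$ | $L_{GH}(n)$ |
|---|---|---|---|
| Euclidean | ✓ | $\Theta(n)$ | $\Theta(n^2)$ |
| Manhattan | ✓ | $n^{(1+o(1))n}$ | $n^{(1+o(1))n}$ |
| Negative type, $n\ge6$ | ✗ | $\infty$ | $\infty$ |
| Cosine, $n\ge3$ | ✗ | $\infty$ | $\infty$ |

### 4.3 Stability in Previous Works

Meckes (2013) proves that magnitude is lower semicontinuous on positive definite spaces and continuous on those with nonnegative weights. It is also continuous on convex sets with nonempty interior in a fixed finite-dimensional subspace of $L_1$ (Leinster & Meckes, 2017). These results do not give continuity on general point clouds.

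Several papers consider a space shrinking to a single point. Meckes (2020) bounds Euclidean magnitude by intrinsic volumes, and Leinster & Meckes (2023) show that the limiting magnitude is $1$ in finite-dimensional subspaces of $L_1$. Roff & Willerton (2026) study the limiting weights. In our setting, a cluster may collapse among other points located at arbitrarily many scales.

Kališnik & Lešnik (2025) prove Lipschitz continuity on bounded parts of the real line, and they later prove continuity at finite subsets of $\ell_1^d$ with no shared coordinate values (Kališnik & Lešnik, 2026). Katsumasa et al. (2025) obtain convergence along generic line segments of metrics, and So (2025) obtains convergence under restrictions on the sizes of the merging clusters. Limbeck et al. (2024) analyze perturbations of the similarity matrix and give experimental evidence of stability.

In contrast, our bounds hold for all $n$-point configurations in all dimensions.

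## 5 Guarantees for Euclidean Data

In this section, all distances are Euclidean and all sets are nonempty. The proofs are in Appendix B.

**Moving, adding, and removing points.** The first bound compares sets of any sizes.

**Theorem 5.1.** *For finite $X,Y\subset\mathbb R^d$,*

$$\log \mathrm{Mag}(X)-\log \mathrm{Mag}(Y)\le\sum_{x\in X}\mathrm{dist}(x,Y).$$

*In particular, $L_H(n)\le n$, and moving each $x_i$ to $x_i'$ changes log-magnitude by at most $\sum_i\|x_i-x_i'\|$.*

The coefficient $1$ cannot be replaced by anything below $1/2$, since two points at distance $\delta$ have log-magnitude $\delta/2+O(\delta^2)$.

**Weights and distance matrices.** Although no absolute constant bounds the weights, magnitude itself controls them.

**Theorem 5.2.** *Every weight of a finite set $X\subset\mathbb R^d$ satisfies $w_i^2\le \mathrm{Mag}(X)$.*

This lets us compare two embeddings of a dataset, even if their dimensions differ.

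**Theorem 5.3.** *Two Euclidean lists $X,X'$ of length $n$, possibly with repetitions, satisfy*

$$|\log \mathrm{Mag}(X)-\log \mathrm{Mag}(X')|\le\sum_{i\ne j}\big|e^{-d_{ij}}-e^{-d'_{ij}}\big|.$$

*Consequently, $L_{GH}(n)\le2n(n-1)$.*

**Collapsing clusters.** Theorem 5.1 has one term for each point. When many points lie near a few centers, one term for each center is enough.

**Theorem 5.4.** *Let $Y=\{y_1,\dots,y_k\}\subset\mathbb R^d$, and let a compact set $X$ be covered by balls with centers $y_i$ and radii $\rho_i$. Put*

$$\kappa=\sqrt{2\pi\min\{d,\ 2\log(|X|+1)\}},$$

*where the cardinality $|X|$ may be infinite. If $\kappa\rho_i\le1$ for all $i$, then*

$$\mathrm{Mag}(Y)\ge \mathrm{Mag}(X)\prod_{i=1}^k(1-\kappa\rho_i).$$

**Corollary 5.5.** *On compact subsets of $\mathbb R^d$ with the Hausdorff distance, magnitude is continuous at every set of one-dimensional Hausdorff measure zero. In particular, it is continuous at every finite set.*

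## 6 Discussion

Let us explain what distinguishes the Euclidean distance. Place one data point at the origin and eliminate its weight from $Zw=\mathbf 1$. After a diagonal rescaling, the remaining system has the matrix $G$ defined below. This matrix degenerates when another point approaches the origin. The next proposition shows that we can compensate by multiplying its entries by factors of order $1/\|x_i\|+1/\|x_j\|$.

**Proposition 6.1.** *For nonzero $x_1,\dots,x_k\in\mathbb R^d$, define*

$$r_i=\|x_i\|,\quad B_{ij}=r_i+r_j-\|x_i-x_j\|,\quad G_{ij}=e^{B_{ij}}-1,\quad \varphi_i=\coth(r_i/2).$$

*Then the matrix with entries*

$$\frac{\varphi_i+\varphi_j}{2}\,G_{ij}-1-\frac{B_{ij}G_{ij}}{2r_ir_j}$$

*is positive semidefinite.*

We prove this in Appendix A. The subtracted constant controls the weight of the origin, and the last term controls the loss from deleting its neighbors.

Testing an equation against its solution times a singular weight is Maz'ya's method of weighted positivity. Mayboroda & Maz'ya (2009, 2014) use it, with the weight $1/\|x\|$, to bound derivatives of polyharmonic functions in arbitrary domains of odd dimension. Proposition 6.1 is a kernel inequality of this kind. It holds uniformly in the dimension, and its proof does not use their results.

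The same inequality applies to prediction.

**Proposition 6.2.** *Let $\hat f$ be the minimum-norm interpolant for the kernel $e^{-\|x-y\|}$ on any finite set of distinct points in $\mathbb R^d$. Changing the label of one point $x_0$ by $\Delta$ changes $\hat f(z)$ by at most $(1+e^{-\|z-x_0\|})|\Delta|\le2|\Delta|$, for every $z$.*

The proof is in Appendix E. Classical bounds of this type depend on how evenly the points are spaced (De Marchi & Schaback, 2010).

**Magnitude in practice.** By Theorem 5.1, the gradient of log-magnitude with respect to any one point has norm at most $1$, however close the other points are. Applying the theorem to $tX$ also controls the area under the curve $t\mapsto\mathrm{Mag}(tX)$, which Limbeck et al. (2024) use as a diversity score. On a fixed interval $(0,t_0]$, this area changes by a factor of at most $\exp(t_0\sum_i\|x_i-x_i'\|)$. These statements concern exact values. Computing them from an ill-conditioned matrix still requires numerical care.

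## 7 Conclusion

We showed that magnitude is stable on Euclidean point clouds in every dimension, and we found the optimal dependence on the number of points. On Manhattan data of bounded cardinality, magnitude remains continuous, but its worst-case sensitivity is superexponential in the cardinality. With the cosine distance, it is discontinuous at duplicates.

Two questions remain. The best coefficient in Theorem 5.1 lies between $1/2$ and $1$, and we do not determine it. For infinite compact sets, Corollary 5.5 gives a sufficient condition for continuity, but we do not characterize all continuity points.

## A The Weighted Inequality

We write $A\succeq A'$ if $A-A'$ is positive semidefinite, and $J$ for the all-ones matrix. We repeatedly use the Schur product theorem: an entrywise product of positive semidefinite matrices is positive semidefinite.

### A.1 Proof of Proposition 6.1

**Positivity of $B$ and $G$.** We use the representation of Chentsov (1957). On $\mathbb R^d\times\mathbb R$, let $\nu$ be $\sqrt{\pi/2}$ times the product of the standard Gaussian measure and Lebesgue measure. Define

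$$H_x=\{(\gamma,s): s\text{ lies between }0\text{ and }\langle\gamma,x\rangle\}.$$

Since $\mathbb E|\langle\gamma,x\rangle|=\sqrt{2/\pi}\,\|x\|$, we have $\nu(H_x)=\|x\|$ and $\nu(H_x\triangle H_y)=\|x-y\|$. Therefore,

$$B_{ij}=2\nu(H_{x_i}\cap H_{x_j}),\tag{4}$$

so $B$ is a Gram matrix. Put

$$E_{ij}=\sum_{m\ge0}\frac{B_{ij}^m}{(m+1)!}.$$

Then $E\succeq J$ and $G_{ij}=B_{ij}E_{ij}$. In particular, $G\succeq0$.

**The weight $1/r$.** Expanding $\|x_i-x_j\|^2=(r_i+r_j-B_{ij})^2$ gives

$$(r_i+r_j)B_{ij}=r_ir_j+\langle x_i,x_j\rangle+\tfrac12B_{ij}^2.$$

This is the step that needs the Euclidean norm. Multiplying by $E_{ij}/(r_ir_j)$, we obtain

$$K_{ij}:=\Big(\frac1{r_i}+\frac1{r_j}\Big)G_{ij}=E_{ij}+\frac{\langle x_i,x_j\rangle}{r_ir_j}E_{ij}+\frac{B_{ij}G_{ij}}{2r_ir_j}.$$

All three terms on the right define positive semidefinite matrices. Since $E\succeq J$,

$$K\succeq J+\Big(\frac{B_{ij}G_{ij}}{2r_ir_j}\Big)_{ij}\succeq0.\tag{5}$$

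**The weight $\coth(r/2)$.** The partial fraction expansion of the hyperbolic cotangent is

$$\tfrac12\coth(r/2)=\frac1r+\sum_{m\ge1}\frac{2r}{r^2+a_m},\qquad a_m=4\pi^2m^2.$$

For every $a>0$,

$$\Big(\frac{r_i}{r_i^2+a}+\frac{r_j}{r_j^2+a}\Big)G_{ij}=K_{ij}\cdot\frac{r_ir_j(r_ir_j+a)}{(r_i^2+a)(r_j^2+a)}.$$

The last factor defines a sum of two positive semidefinite matrices of rank one, so the product is positive semidefinite. Summing over $m$ gives

$$\Big(\frac{\varphi_i+\varphi_j}{2}G_{ij}\Big)_{ij}\succeq K.$$

Together with (5), this proves the proposition. ∎

### A.2 Consequences for the Similarity Matrix

Let $X=\{x_0,x_1,\dots,x_k\}$ consist of distinct points, translated so that $x_0=0$. In this subsection, sums run over $1,\dots,k$. Put $q_i=e^{-r_i}$. For $i,j\ge1$,

$$Z_{ij}-q_iq_j=q_iq_jG_{ij}.\tag{6}$$

For a vector $\mu=(\mu_0,\dots,\mu_k)$, define

$$U=Z\mu,\qquad v_i=q_i\mu_i,\qquad T(\mu)=\sum_{i,j}v_iv_j\frac{B_{ij}G_{ij}}{2r_ir_j}\ge0.$$

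**Lemma A.1.** *For every $\mu$,*

$$(U_0-\mu_0)^2+T(\mu)\le\sum_i\varphi_i\mu_i(U_i-q_iU_0).\tag{7}$$

*In particular, the weighting $w$ of $X$ satisfies*

$$w_0^2+T(w)\le \mathrm{Mag}(X).\tag{8}$$

*Proof.* We have $\sum_iv_i=U_0-\mu_0$. By (6),

$$q_i(Gv)_i=\sum_j(Z_{ij}-q_iq_j)\mu_j=(U_i-q_i\mu_0)-q_i(U_0-\mu_0)=U_i-q_iU_0.$$

By the symmetry of $G$,

$$\sum_{i,j}\frac{\varphi_i+\varphi_j}{2}G_{ij}v_iv_j=\sum_i\varphi_iv_i(Gv)_i=\sum_i\varphi_i\mu_i(U_i-q_iU_0).$$

Thus, (7) is Proposition 6.1 evaluated at $v$.

Now take $\mu=w$, so that $U=\mathbf 1$. Since $\varphi_i(1-q_i)=1+q_i$, the right-hand side of (7) equals

$$\sum_iw_i(1+q_i)=(\mathrm{Mag}(X)-w_0)+(1-w_0).$$

The left-hand side equals $1-2w_0+w_0^2+T(w)$. Cancelling $1-2w_0$ gives (8). ∎

## B Guarantees for Euclidean Data: Proofs

### B.1 Deleting a Cluster

For a finite set $C\subset\mathbb R^d$ and a standard Gaussian vector $\gamma$, define the width

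$$W(C)=\sqrt{2\pi}\;\mathbb E\max_{x\in C}\langle\gamma,x\rangle.$$

It is translation invariant, and $W(\{x,y\})=\|x-y\|$. If $C$ lies in a ball of radius $\rho$, then

$$W(C)\le\rho\sqrt{2\pi\min\{d,\ 2\log|C|\}}.\tag{9}$$

This follows from $\mathbb E\|\gamma\|\le\sqrt d$ and the standard bound on a maximum of Gaussian variables.

**Lemma B.1.** *Let $X\subset\mathbb R^d$ be finite, let $x_0\in C\subseteq X$, and put $X'=(X\setminus C)\cup\{x_0\}$. Then*

$$\mathrm{Mag}(X')\ge(1-W(C))\,\mathrm{Mag}(X).$$

*Proof.* We use the notation of Appendix A with $x_0=0$ and $\mu=w$. Let $\Omega=\bigcup_{x\in C}H_x$. Since $0\in C$, the section of $\Omega$ at $\gamma$ is the interval from $\min_{x\in C}\langle\gamma,x\rangle$ to $\max_{x\in C}\langle\gamma,x\rangle$. By the symmetry of $\gamma$, we get $\nu(\Omega)=W(C)$.

For $i\ge1$, put $f_i=\nu(H_{x_i}\cap\Omega)$. Then $f_i=r_i$ whenever $x_i\in C$. For any vector $c$, the Cauchy–Schwarz inequality and (4) give

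$$\Big(\sum_ic_if_i\Big)^2=\Big(\int_\Omega\sum_ic_i\mathbf 1_{H_{x_i}}\,d\nu\Big)^2\le\frac{W(C)}2\,c^\top Bc.$$

Hence $\frac{W(C)}2B\succeq ff^\top$. Multiplying entrywise by $G$ and evaluating at the vector $(v_i/r_i)_i$ yields

$$\sum_{i,j}\frac{f_if_j}{r_ir_j}v_iv_jG_{ij}\le W(C)\,T(w).\tag{10}$$

Now define

$$\zeta=\sum_{i\ge1}\frac{f_i}{r_i}\,w_i\,(\delta_{x_i}-q_i\delta_{x_0}).$$

We have $(\delta_{x_i}-q_i\delta_{x_0})^\top Z(\delta_{x_j}-q_j\delta_{x_0})=Z_{ij}-q_iq_j$. By (6), $\zeta^\top Z\zeta$ is therefore the left-hand side of (10). By (8), it is at most $W(C)\,\mathrm{Mag}(X)$.

The vector $u=w-\zeta$ vanishes on $C\setminus\{x_0\}$, so it is supported on $X'$. Applying (1) to $X'$ and then to $X$, we get

$$\mathrm{Mag}(X')\ge2\,\mathbf 1^\top u-u^\top Zu=\mathrm{Mag}(X)-\zeta^\top Z\zeta\ge(1-W(C))\,\mathrm{Mag}(X).\qquad∎$$

### B.2 Proof of Theorem 5.1

First, we add one point $z$ to a finite set $A$. Let $y\in A$ and $\rho=\|z-y\|$. For an integer $m>\rho$ and $0\le j\le m$, put

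$$z_j=y+\frac jm(z-y),\qquad A_j=A\cup\{z_0,\dots,z_j\}.$$

Then $\mathrm{Mag}(A_{j-1})\ge(1-\rho/m)\,\mathrm{Mag}(A_j)$. This is immediate if $z_j\in A_{j-1}$. Otherwise, it is Lemma B.1 with $C=\{z_{j-1},z_j\}$.

Since $A_0=A$ and $A_m\supseteq A\cup\{z\}$, we obtain

$$\mathrm{Mag}(A)\ge(1-\rho/m)^m\,\mathrm{Mag}(A\cup\{z\}).$$

Letting $m\to\infty$ gives $\mathrm{Mag}(A\cup\{z\})\le e^{\rho}\,\mathrm{Mag}(A)$.

Now add the points of $X$ to $Y$ one at a time, each time choosing a nearest point of $Y$ as $y$. This gives

$$\mathrm{Mag}(X)\le \mathrm{Mag}(X\cup Y)\le \mathrm{Mag}(Y)\exp\Big(\sum_{x\in X}\mathrm{dist}(x,Y)\Big).$$

The two-sided statements follow by exchanging the sets. ∎

### B.3 Proofs of Theorems 5.2 and 5.3

Theorem 5.2 follows from (8), since $T(w)\ge0$ and any point can serve as $x_0$.

For Theorem 5.3, let $M$ and $M'$ be the two magnitudes. Extra copies have weight zero, so Theorem 5.2 also applies to lists. By (2),

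$$|\log M-\log M'|\le2\sinh\frac{|\log M-\log M'|}{2}=\frac{|M-M'|}{\sqrt{MM'}}\le\sum_{i\ne j}|Z_{ij}-Z'_{ij}|.$$

Now let $X$ and $Y$ have at most $n$ points, and put $\varepsilon=d_{GH}(X,Y)$. There is a map $g:X\to Y$ that distorts distances by at most $2\varepsilon$. Apply the inequality above to the lists $(x)_{x\in X}$ and $(g(x))_{x\in X}$. Since $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$,

$$\log \mathrm{Mag}(X)\le\log \mathrm{Mag}(g(X))+2n(n-1)\varepsilon\le\log \mathrm{Mag}(Y)+2n(n-1)\varepsilon.$$

Exchanging $X$ and $Y$ completes the proof. ∎

### B.4 Proofs of Theorem 5.4 and Corollary 5.5

For the theorem, we may assume that $X$ is finite and then take the supremum over finite subsets. Partition $X\setminus Y$ into sets $X_1,\dots,X_k$, with $X_i$ contained in the $i$-th ball. By (9), $W(X_i\cup\{y_i\})\le\kappa\rho_i$. Starting from $X\cup Y$, delete the sets $X_i$ one at a time using Lemma B.1. The theorem follows because $\mathrm{Mag}(X\cup Y)\ge\mathrm{Mag}(X)$.

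For the corollary, let $A$ be a compact set of one-dimensional Hausdorff measure zero, and let compact sets $A_m$ converge to $A$. Put $\kappa=\sqrt{2\pi d}$ and fix $0<\eta<1/\kappa$. We can cover $A$ by finitely many open balls with distinct centers in $A$ and radii summing to at most $\eta$. These balls also cover $A_m$ for large $m$. Theorem 5.4 and monotonicity give

$$\mathrm{Mag}(A)\ge(1-\kappa\eta)\,\mathrm{Mag}(A_m).$$

Letting $\eta\to0$, we get $\limsup_m\mathrm{Mag}(A_m)\le\mathrm{Mag}(A)$.

Conversely, let $F\subseteq A$ be finite, and move each of its points to a nearest point of $A_m$. Theorem 5.1 gives

$$\mathrm{Mag}(F)\le e^{|F|\,d_H(A,A_m)}\,\mathrm{Mag}(A_m).$$

Taking $m\to\infty$ and then the supremum over $F$ yields $\mathrm{Mag}(A)\le\liminf_m\mathrm{Mag}(A_m)$. ∎

## C Lower Bounds for Euclidean Data

Let $m=\lfloor n/2\rfloor\ge3$ and $0<\varepsilon\le1/m$. Define

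$$Y=\{e_1,\dots,e_m\},\qquad z_i=(1+\varepsilon)e_i,\qquad X=Y\cup\{z_1,\dots,z_m\}.$$

Then $d_H(X,Y)=\varepsilon$.

**Hausdorff distance.** Every weight of $Y$ equals $(1+(m-1)e^{-\sqrt2})^{-1}$, so $\mathrm{Mag}(Y)\le e^{\sqrt2}<5$. The potential $h$ of $Y$ equals $1$ on $Y$.

Moving from $e_i$ to $z_i$ increases the distance to each point of $Y$ by an amount between $\varepsilon/\sqrt2$ and $\varepsilon$. Since the weights are positive, the number $\eta=1-h(z_i)$ satisfies

$$\varepsilon/2\le1-e^{-\varepsilon/\sqrt2}\le\eta\le\varepsilon.$$

Let $\zeta=\sum_i(\delta_{z_i}-\delta_{e_i})$. Put $F(a,b)=e^{-s}$, where $s=\sqrt{a^2+b^2}$. For $a,b\ge1$,

$$0\le\partial_a\partial_bF=\frac{ab(1+s)e^{-s}}{s^3}\le1.$$

Therefore,

$$\zeta^\top Z\zeta=2m(1-e^{-\varepsilon})+m(m-1)\iint_{[1,1+\varepsilon]^2}\partial_a\partial_bF\le2m\varepsilon+m^2\varepsilon^2\le3m\varepsilon.$$

By (3),

$$\mathrm{Mag}(X)-\mathrm{Mag}(Y)\ge\frac{(m\eta)^2}{3m\varepsilon}\ge\frac{m\varepsilon}{12}.\tag{11}$$

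The logarithms thus differ by at least $\log(1+m\varepsilon/60)\ge m\varepsilon/61$, and $L_H(n)\ge m/61$. Taking $\varepsilon=1/m$ also shows that no modulus of continuity can be independent of both cardinality and dimension.

**The planar case.** Replace the $e_i$ by the vertices $y_i$ of a regular $m$-gon on the unit circle, and let $\varepsilon\to0$ with $m$ fixed. The common weight $a$ of this polygon satisfies $1/m\le a\le e^2/m$. Differentiating its potential in the outward direction gives $\eta=\alpha\varepsilon+O(\varepsilon^2)$, where

$$\alpha=a\Big(1+\sum_{j\ne i}\frac{d_{ij}}2e^{-d_{ij}}\Big)\ge\frac{e^{-2}}{4m}\sum_jd_{ij}^2=\frac{e^{-2}}2.$$

Here we used $d_{ij}\le2$ and $\sum_jd_{ij}^2=2m$.

The kernel is smooth at distinct points, so $\zeta^\top Z\zeta=2m\varepsilon+O(\varepsilon^2)$. By (3), magnitude increases by at least $m\alpha^2\varepsilon/2-O(\varepsilon^2)$. The polygon has magnitude at most $e^2$, so the Lipschitz constant is $\Omega(n)$ in the plane as well.

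**Gromov–Hausdorff distance.** Return to the first construction. By symmetry, all the $z_i$ have the same weight $\beta$ in $X$. Since $\sum_xw^X_xh(x)=(w^X)^\top Zw^Y=\mathrm{Mag}(Y)$,

$$\mathrm{Mag}(X)-\mathrm{Mag}(Y)=\sum_xw_x^X(1-h(x))=m\beta\eta.$$

By (11) and $\eta\le\varepsilon$, we get $\beta\ge1/12$. Also, $\|z_i-z_j\|\le3$, and Theorem 5.1 gives $\mathrm{Mag}(X)\le5e<14$. Hence the derivative of log-magnitude with respect to each distance $\|z_i-z_j\|$ is at least $2c$, where $c=e^{-3}/(14\cdot12^2)$.

Perturb $X$ slightly in $\mathbb R^{2m}$ so that it becomes affinely independent. By continuity, these derivatives remain greater than $c$. The Gram matrix of the differences from one point is now positive definite, so every sufficiently small change of the pairwise distances is again Euclidean.

Increase all $\binom m2$ distances between the $z_i$ by a small $s>0$. The new set is within Gromov–Hausdorff distance $s/2$ of the old one, and its log-magnitude is larger by at least $c\binom m2s$. Thus, $L_{GH}(n)\ge c\,m(m-1)$. ∎

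## D Bounds for Manhattan Data

**Random partitions.** Let $X$ consist of $n$ distinct points. We use the random partition representation of the Manhattan Laplace kernel (see Balog et al., 2016). Cut each coordinate axis at the points of an independent Poisson process of rate $1$. Two points lie in the same cell of the resulting grid with probability $e^{-d_{ij}}$. Hence

$$Z=\sum_{S\in\mathcal S}p_S\mathbf 1_S\mathbf 1_S^\top,$$

where $p_S$ is the probability that $S$ is a block of the induced partition of $X$, and $\mathcal S=\{S:p_S>0\}$. Every singleton belongs to $\mathcal S$.

Put $M=\mathrm{Mag}(X)$ and $u=w/M$, and write $u(S)=\sum_{i\in S}u_i$. A partition has at most $n$ blocks, and their values $u(S)$ sum to $1$. By the Cauchy–Schwarz inequality, $1/M=u^\top Zu\ge1/n$, so $M\le n$.

**Upper bound.** We claim that $|u_i|\le n^{n/2}$. This is an instance of the boundedness of weighted least-squares solutions (Stewart, 1989; Todd, 1990), and we include a proof.

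Let $P$ be the polyhedron of vectors $u'$ such that $\mathbf 1^\top u'=1$ and, for each $S\in\mathcal S$, the value $u'(S)$ is zero or has the sign of $u(S)$. In particular, $u'(S)=0$ whenever $u(S)=0$. The singleton constraints place $P$ in an orthant, so $P$ contains no line. Thus, $u=u^\circ+\xi$, where $u^\circ$ is a convex combination of vertices and $\xi$ is a recession direction.

The vector $\xi$ satisfies the same sign constraints, and $\mathbf 1^\top\xi=0$. Since $Zu=\mathbf 1/M$,

$$0=\xi^\top Zu=\sum_Sp_S\,\xi(S)\,u(S).$$

Every term is nonnegative. Together with the sign constraints, this forces $\xi(S)=0$ for all $S\in\mathcal S$, so $\xi=0$.

Each vertex $u'$ solves $Au'=e_1$ for an invertible $0/1$ matrix $A$. Since $|\det A|\ge1$, Cramer's rule and Hadamard's inequality give $|u'_i|\le n^{n/2}$. This proves the claim.

For two lists of length at most $n$, identity (2) now yields

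$$|\log M-\log M'|\le\frac{|M-M'|}{\min\{M,M'\}}\le n^{n+1}\sum_{i\ne j}|Z_{ij}-Z'_{ij}|.$$

The argument of Appendix B.3 then gives $L_H(n)\le L_{GH}(n)\le2n^{n+3}$.

**Lower bound.** We use the following theorem of Alon & Vũ (1997): there are invertible $n\times n$ matrices $Q$ with entries $\pm1$ such that some entry of the inverse satisfies

$$|(Q^{-1})_{ik}|\ge n^{(1/2-o(1))n}.$$

Changing the signs of columns of $Q$ preserves the absolute values of the entries of $Q^{-1}$. We may therefore assume that row $k$ consists of ones, that is, $Q^\top e_k=\mathbf 1$.

Let $x_1,\dots,x_n$ be the columns of $tQ$, where $t>0$. Their Manhattan distance matrix is $t(nJ-Q^\top Q)$. For fixed $n$ and $t\to0$,

$$Z=Q^\top\big[(1-nt)e_ke_k^\top+tI+O(t^2)\big]Q.$$

The equation $Zw=\mathbf 1$ becomes

$$\big[(1-nt)e_ke_k^\top+tI+O(t^2)\big]Qw=e_k.$$

Dividing every row except row $k$ by $t$ gives $(I+O(t))Qw=e_k$. Hence $w_i\to(Q^{-1})_{ik}$ and $\mathrm{Mag}(X)=(Qw)_k\to1$.

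All points have the same $k$-th coordinate. Moving $x_i$ by $s>0$ along this coordinate increases each of its distances by $s$ and moves the set by at most $s$ in Hausdorff distance. The right derivative of magnitude at $s=0$ is

$$2w_i\sum_{j\ne i}Z_{ij}w_j=2w_i(1-w_i).$$

Letting $t\to0$ gives $L_H(n)\ge n^{(1-o(1))n}$. This completes the proof of Theorem 4.2. ∎

## E Proof of Proposition 6.2

The claim is immediate if $z$ is a data point. Otherwise, let $Z$ be the similarity matrix of the data set $X$, and put $b_j=e^{-\|z-x_j\|}$ and $\ell=Z^{-1}b$. For labels $y$, the prediction is $\hat f(z)=\ell^\top y$. We need to show that $|\ell_0|\le1+q$, where $q=e^{-\|z-x_0\|}$.

Apply Lemma A.1 to the set $X\cup\{z\}$ and the vector

$$\mu=\delta_z-\sum_j\ell_j\delta_{x_j}.$$

The corresponding vector $U$ vanishes on $X$, and its value at $z$ is $1-b^\top Z^{-1}b$. Since

$$b^\top Z^{-1}b=\max_u\,(2b^\top u-u^\top Zu)\ge q^2,$$

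as the choice $u=q\,\delta_{x_0}$ shows, this value is at most $1-q^2$.

Only the term indexed by $z$ remains on the right-hand side of (7). Therefore,

$$\ell_0^2\le\frac{1+q}{1-q}\,(1-q^2)=(1+q)^2.\qquad∎$$
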